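# Back-transformable elicitable functionals are quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**: Predictions made on a transformed scale usually have to be converted to the original one. The conversion is exact for quantiles and biased for means. We determine when it can be exact for elicitable and identifiable functionals of any finite dimension, with any number of outcome variables, on distributions with positive continuous densities. There are two main results. (a) If such a functional can be converted under changes of units and under a single smooth transformation that is not a ratio of affine functions, for instance the logarithm, then it is a relabelled vector of marginal quantiles. (b) Auxiliary predictions do not help: every back-transformable quantity computed from an elicitable and identifiable functional is, locally on a dense open set of distributions, a function of finitely many marginal quantiles. For continuously differentiable quantities this holds globally. We assume no continuity of the elicited functional, the loss function or the conversion rule. As a consequence, the standard margin-free measures of dependence, including Blomqvist's beta, Chatterjee's coefficient, maximal correlation and mutual information, have infinite elicitation complexity.

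**Keywords**: consistent scoring function; copula; elicitation complexity; identification function; quantile; retransformation.

## 1. Introduction

Predictive models are routinely trained and compared on a transformed scale. Hydrologic models are calibrated on logarithms or roots of streamflow [1], and epidemic forecasts are scored on log counts [2]. A predicted quantile is returned to the original scale by inverting the transformation. For a predicted mean, the same step causes retransformation bias [3]. A common remedy is to predict further quantities, such as the variance on the log scale, but the resulting corrections rest on distributional assumptions.

Tyralis and Papacharalampous [4] placed this practice within the theory of consistent loss functions. Transforming the prediction variable of a loss merely relabels the elicited functional $T$, by Osband's revelation principle ([5], [6]). Transforming the realization by $g$ replaces $T(F)$ with $T(F^{(g)})$, where $F^{(g)}$ is the distribution of the transformed outcome. The examples in [4] fall into two types. For quantiles the two operations cancel, whereas means and expectiles turn into new functionals.

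We ask which functionals are of the first type: when can a transformation of the realization be undone by *some* transformation of the prediction? The prediction may have any finite number of components, and the conversion rule may mix them arbitrarily. For a multivariate outcome there are many candidates, since every function of the copula is unaffected by transformations of the margins. Our answer has two parts:

a. Characterization of back-transformable functionals: Vectors of marginal quantiles are the only elicitable and identifiable ones, up to relabelling. One nonlinear transformation, together with changes of units, already forces this. Ratios of affine functions are the only exception (Theorems 1 and 2).

b. Characterization under indirect elicitation: Suppose that we first elicit an identifiable vector, which need not be back-transformable, and then compute a back-transformable target from it. Outside a nowhere dense set, the target is locally a function of marginal quantiles (Theorems 3 and 4). The exceptional set cannot be removed in general.

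Section 2 relates these results to earlier work, and Section 3 fixes the setting. Section 4 states the theorems and examines their assumptions. Section 5 applies them to transformed expectations and to dependence measures. Sections 6 and 7 contain a discussion and conclusions. The proofs are in Appendix B.

## 2. Literature review

The theory of consistent loss functions is surveyed in [6] and developed for vector-valued functionals in [7]. Equivariance of losses for a given functional is studied in [8].

Chambers [9] and Fadina, Liu and Wang [10] characterize quantiles among real-valued functionals of a univariate distribution through the identity $T(F^{(g)})=g(T(F))$ for increasing $g$. Bellini and Liebrich [11] study the group of all $g$ for which this identity holds and compute it for Lambda-quantiles. These results prescribe the conversion rule and need no elicitability. In our setting the rule is unknown, and the conclusion is false without elicitability.

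Elicitation complexity was introduced in [12]. We use the version of Frongillo and Kash [13] with identifiable intermediate functionals, which is the widest of their four main classes. Fissler and Hoga [14] show that the pair (VaR, CoVaR), which commutes with transformations of the margins, is identifiable but not elicitable. Their result concerns that pair, whereas Theorems 2 and 3 cover all back-transformable functionals and arbitrary auxiliary predictions.

The closest work in method is that of Jia [15] on central moments. It shows, for finite outcome sets, that elicitability and identifiability alone yield a continuously differentiable family of supporting losses. Our preparatory Lemmas B1 and B2 are versions for densities of Lemmas 5–7 of [15]. We also use three classical ideas: the tangency criterion for invariant sets [16], Hadamard's compatibility condition for the jumps of a gradient, and the generation of polynomial vector fields by Lie brackets. Theorem 1 is in the spirit of the maximality of the Möbius group among proper closed groups of circle maps [17].

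## 3. Notation and theory of back-transformable functionals

### 3.1 Distributions, transformations and quantile vectors

Random variables are underlined. Let $I=[0,1]^d$, and let $\mathcal F$ be the class of distributions with a continuous, strictly positive density on $I$. Distance in $\mathcal F$ is the supremum distance between densities. Larger classes and unbounded outcomes are treated in Section 4.3.

Let $G$ be the group of maps

$$g(y)=(g_1(y_1),\dots,g_d(y_d)),\tag{3.1}$$

where each $g_i$ is a $C^1$ bijection of $[0,1]$ with positive derivative. It carries the $C^1$ topology. If $\underline y\sim F$, then $F^{(g)}$ denotes the distribution of $g(\underline y)$.

All functionals are single-valued. Two functionals are *equivalent* if each is a function of the other. A *quantile vector* is a functional

$$Q(F)=\big(F_{i(1)}^{-1}(\tau_1),\dots,F_{i(n)}^{-1}(\tau_n)\big),\tag{3.2}$$

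where $F_i$ is the $i$th marginal distribution function, $\tau_\nu\in(0,1)$, and the pairs $(i(\nu),\tau_\nu)$ are distinct. The case $n=0$ gives a constant functional.

### 3.2 Elicitability, identifiability and elicitation complexity

**Definition 1** ([6], [7]): Let $T:\mathcal F\to D\subseteq\mathbb R^k$. It is *elicitable* if there is a loss $S:D\times I\to\mathbb R$, integrable in $y$, such that $T(F)$ is the unique minimizer of $z\mapsto\mathbb E_F[S(z,\underline y)]$ for every $F\in\mathcal F$. It is *identifiable* if there is a function $V:D\times I\to\mathbb R^k$, integrable in $y$, such that

$$\mathbb E_F[V(z,\underline y)]=0\iff T(F)=z\qquad\forall\,F\in\mathcal F,\ z\in T(\mathcal F).\tag{3.3}$$

■

**Definition 2** ([13]): The *elicitation complexity* of a functional $R$ is the least $k$ such that $R$ is a function of a $k$-dimensional elicitable and identifiable functional. It is infinite if there is no such $k$.■

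### 3.3 Back-transformable functionals

**Definition 3**: A functional $R$ on $\mathcal F$, with values in any set, *absorbs* $g\in G$ if there is a bijection $\rho_g$ of $R(\mathcal F)$ such that

$$R(F^{(g)})=\rho_g(R(F))\qquad\forall\,F\in\mathcal F.\tag{3.4}$$

The absorbed transformations form a group $G(R)$. We call $R$ *back-transformable* if $G(R)$ is dense in $G$. We call it *margin-free* if $R(F^{(g)})=R(F)$ for all $F$ and $g$.■

Equivalently, $R$ absorbs $g$ when $R(F)=R(F')\iff R(F^{(g)})=R(F'^{(g)})$. If $S$ elicits $T$, eq. (3.4) for $T$ says that $S(\rho_g(z),g(y))$ elicits $T$ as well.

**Running example 1.1**: A quantile vector is elicited by a sum of quantile losses and identified by the functions $\mathbb 1(y_{i(\nu)}\le z_\nu)-\tau_\nu$. It absorbs every $g\in G$, with $\rho_g(z)_\nu=g_{i(\nu)}(z_\nu)$.■

Now let $\varphi$ be a $C^3$ function with nonvanishing derivative on an open interval. Its *rescalings* are the maps

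$$\varphi_{b,c}(t)=\frac{\varphi(b+(c-b)t)-\varphi(b)}{\varphi(c)-\varphi(b)},\qquad t\in[0,1],\tag{3.5}$$

for $b<c$ in that interval. A rescaling consists of an affine change of units, then $\varphi$, then another change of units. Thus, if a functional defined on all boxes can be converted back and forth under changes of units and under $\varphi$, its restriction to $\mathcal F$ absorbs the rescalings of $\varphi$. A *Möbius* function is a ratio of two affine functions.

## 4. Functionals that survive transformations of the realization

### 4.1 Characterizations

The first theorem reduces back-transformability to a single transformation. It covers the logarithm, the exponential, and every Box-Cox transformation with exponent other than $\pm1$.

**Theorem 1**: Suppose that $\varphi$ is not a Möbius function. If $R$ absorbs every rescaling of $\varphi$, applied to any one coordinate, then $R$ is back-transformable.■

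The second theorem answers the question of Section 1.

**Theorem 2**: Let $T:\mathcal F\to\mathbb R^k$ be elicitable and identifiable. The following are equivalent:

a. $T$ absorbs, in each coordinate, the rescalings of some $\varphi$ that is not a Möbius function.

b. $T$ absorbs every $g\in G$.

c. $T=\rho\circ Q$, where $\rho$ is injective and $Q$ is a quantile vector with at most $k$ entries.■

Theorem 2 follows from our main result, which describes the back-transformable information in an *arbitrary* elicitable and identifiable functional.

**Theorem 3**: Let $T:\mathcal F\to\mathbb R^k$ be elicitable and identifiable. There is a dense open set $\mathcal U\subseteq\mathcal F$ such that, for each $F_0\in\mathcal U$, some quantile vector $Q$ with at most $k$ entries has these properties:

a. If $F$ is near $F_0$, $F'\in\mathcal F$ and $T(F')=T(F)$, then $Q(F')=Q(F)$.

b. Every back-transformable functional that is a function of $T$ is a function of $Q$ on some neighborhood of $F_0$.■

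Neither continuity nor measurability is required of the functional in part (b). The next theorem gives the consequences for elicitation complexity.

**Theorem 4**:

a. Let $R:\mathcal F\to\mathbb R^l$ be back-transformable and continuously differentiable in the density. Then $R$ has finite elicitation complexity if and only if it is equivalent to a quantile vector. The complexity is then the number of entries of that vector.

b. A margin-free functional of finite elicitation complexity is locally constant on a dense open subset of $\mathcal F$.■

### 4.2 Role of the assumptions

#### *4.2.1 Möbius functions are a true exception*

Let $d=1$ and $\ell(t)=\log(t/(1-t))$. Every rescaling of a Möbius function has the form $t\mapsto ct/(1-t+ct)$ with $c>0$, and it adds $\log c$ to $\ell$. Hence $\mathbb E_F[\ell(\underline y)]$ absorbs all such rescalings. This functional is elicitable and identifiable, and it is not equivalent to a quantile vector.

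#### *4.2.2 Elicitability and identifiability are both needed*

An injective coding of $F$ by one real number is elicited by the logarithmic score and absorbs every $g$. Identifiability excludes such codings. The next example shows that identifiability alone is not enough either.

**Running example 2.1**: Let $d=2$, and let $m_1,m_2$ be the marginal medians. Blomqvist's beta is

$$\beta(F)=\mathbb E_F[\operatorname{sign}(m_1-\underline y_1)\operatorname{sign}(m_2-\underline y_2)].\tag{4.1}$$

The triple $(m_1,m_2,\beta)$ absorbs every $g\in G$. It is identified by $(e_1,e_2,z_3-e_1e_2)$, where $e_i=\operatorname{sign}(z_i-y_i)$. It is not a function of the margins.■

#### *4.2.3 The exceptional set is needed*

**Running example 2.2**: With $\ell$ as above and $z\in\mathbb R^3$, let

$$S(z,y)=z_3^2+\max_{e_1,e_2\in\{-1,1\}}\big\{e_1(z_1-\ell(y_1))+e_2(z_2-\ell(y_2))-z_3e_1e_2\big\}.\tag{4.2}$$

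The expected loss is convex and coercive. It is differentiable because ties have probability zero.

It is also strictly convex. On a segment along which $z_3$ varies, this follows from the term $z_3^2$. Suppose that $z_3$ is fixed and, say, $z_1$ varies. For large $\ell(y_2)$, the loss is $|z_1+z_3-\ell(y_1)|$ plus an affine term, and the segment crosses this kink with positive probability.

Thus $S$ elicits a functional $T$, and its gradient identifies $T$. At $(\ell(m_1),\ell(m_2),0)$, the gradient of the expected loss is $(0,0,-\beta)$. Convexity then gives $\operatorname{sign}T_3=\operatorname{sign}\beta$. So the margin-free functional $\operatorname{sign}\beta$ has complexity at most three. It is not a function of marginal quantiles near any distribution with $\beta=0$.■

### 4.3 Larger classes and unbounded outcomes

Elicitability and identifiability pass to subclasses, so our lower bounds hold on every class containing $\mathcal F$. The representation in Theorem 2 also extends.

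**Remark 1**: Let $T$ be elicitable on a class $\mathcal F'\supseteq\mathcal F$ of absolutely continuous distributions on $I$, with finite expected losses. Suppose that $T=\rho\circ Q$ on $\mathcal F$. Then $T(F)=\rho(\gamma)$ whenever $F\in\mathcal F'$ and $\gamma$ is a vector of marginal quantiles of $F$ at the levels of $Q$.■

For outcomes in $\mathbb R^d$, let $\Phi$ apply the standard normal distribution function to each coordinate. Substituting $\Phi(y)$ in $S$ and $V$, as in [4], transfers Theorems 3 and 4, and the equivalence of (b) and (c) in Theorem 2, to the laws of $\Phi^{-1}(\underline y)$ and the group $\Phi^{-1}G\Phi$. These laws have positive continuous densities with Gaussian tails.

## 5. Applications

### 5.1 Transformed expectations and expectiles

Let $d=1$. None of the $g$-transformed expectations or expectiles of [4], for strictly monotone integrable $g$, is a function of a quantile vector. Indeed, moving some mass to the right within one of the intervals cut out by the quantiles leaves those quantiles fixed and strictly increases the functional.

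Theorem 2 therefore rules out a finite, distribution-free system of retransformation corrections. One may supplement the mean with variances, higher moments, expectiles, expected shortfalls or anything else. If the resulting vector is finite, elicitable and identifiable, it cannot be convertible both under changes of units and under the logarithm. The same holds with the square root in place of the logarithm.

### 5.2 Measures of dependence

Let $d=2$ and $F_t=tF+(1-t)F_1\otimes F_2$ for $0\le t\le1$. All $F_t$ have the same margins, which gives the entries of Table 1 directly from the definitions. The last row uses convexity of relative entropy.

Table 1. Margin-free dependence measures along the segment from independence to $F$.

| Measure $R$ | Behavior of $R(F_t)$ |
|---|---|
| Spearman's rho, Gini's gamma, Blomqvist's beta, Schweizer-Wolff sigma, maximal correlation | equals $tR(F)$ |
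| Chatterjee's coefficient | equals $t^2R(F)$ |
| Kendall's tau, Hoeffding's $D$ | a polynomial in $t$ that vanishes at $0$ |
| Mutual information | at most $tR(F)$ |

Each measure is continuous on $\mathcal F$ and not identically zero, so $\{R\ne0\}$ is a nonempty open set. By Table 1, $R$ is locally constant at no point of this set. By Theorem 4(b), **every measure in Table 1 has infinite elicitation complexity**. For Blomqvist's beta this holds although three equations identify it together with the medians, and although its sign has finite complexity.

## 6. Discussion and future outlook

The results give a reason for collecting forecasts as quantiles. Suppose that an organizer wants a finite forecast format that can be scored consistently, checked for calibration, and converted between units and between the natural and logarithmic scales. By Theorem 2, the format must be a list of marginal quantiles. Such a list says nothing about dependence between sites or lead times. A finite format that does describe dependence must give up one of the three requirements.

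The theorems concern single-valued functionals and real-valued losses of one observation. They do not cover lexicographic scores [14] or losses that use several observations. We also leave two questions open: whether continuity can replace identifiability in Theorem 3, and whether it can replace continuous differentiability in Theorem 4(a).

## 7. Conclusions

We characterized the elicitable and identifiable functionals for which transformations of the realization can be undone on the prediction side. They are the vectors of marginal quantiles, and a single non-Möbius transformation with changes of units singles them out. Auxiliary predictions give no further continuously differentiable targets. The contrast between quantiles and means observed in [4] thus holds in every finite dimension.

## Appendix A Function space notation and standard facts

For $w\in L^1(I)$ and $v\in C(I)$, write $\langle w,v\rangle=\int_Iwv$. For a finite-dimensional $W\subseteq L^1(I)$, let $W^\perp\subseteq C(I)$ be its annihilator. A linear functional that vanishes on $W^\perp$ belongs to $W$, and $(W\cap W')^\perp=W^\perp+W'^\perp$.

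Let $\mathcal C$ be the open cone of strictly positive functions in $C(I)$. We identify distributions with densities and extend functionals to $\mathcal C$ by normalization. Normalization is continuous and open, so it suffices to prove Theorem 3 on $\mathcal C$.

The group $G$ acts linearly on $C(I)$ by $\langle w,gv\rangle=\langle w\circ g,v\rangle$. If $p$ is the density of $F$, then $gp$ is that of $F^{(g)}$. Both $gv\in C(I)$ and $w\circ g\in L^1(I)$ are jointly continuous in their arguments.

A *grid* $a=(a_1,\dots,a_n)$ consists of points of $(0,1)$, with $a_\nu$ assigned to an axis $i(\nu)$ and the points on each axis listed in strictly increasing order. Let $\mathrm{St}(a)$ be the space of *step functions* that are constant on its cells. The *breakpoints* of $w\in L^1(I)$ on axis $i$ are the $i$th coordinates of the points in the support of the distributional derivative $\partial_iw$ in the open cube. A function is a step function exactly when it has finitely many breakpoints.

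A family of finite-dimensional subspaces of $L^1(I)$ is *continuous* if it locally has a continuous basis. We use the following standard facts.

(A1) A bounded, integer-valued, semicontinuous function is locally constant on a dense open set.

(A2) The dimension of a finite intersection of continuous families is upper semicontinuous. Where it is locally constant, the intersection is a continuous family.

(A3) A finite, upper semicontinuous, concave function on an open convex subset of a separable Banach space is continuous. It is Gâteaux differentiable on a dense set (Mazur's theorem; see [18]).

(A4) For a concave $h$ on an open convex $B\subseteq\mathbb R^m$, the superdifferential $\partial h$ is upper semicontinuous, with nonempty compact convex values. If $h$ is strictly concave, then $\partial h(B)$ is open, and the inverse of $\partial h$ is single-valued and continuous.

(A5) A continuous injection from a nonempty open subset of $\mathbb R^n$ into $\mathbb R^r$ requires $r\ge n$, and it is open if $r=n$ (invariance of domain).

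## Appendix B Proofs

**Proof of Theorem 1**: It suffices to show, for $d=1$, that the closed subgroup $K$ generated by the rescalings is $G$. Let $\mathfrak k$ be the set of polynomial vector fields $v$ with $v(0)=v(1)=0$ whose flows $\exp(sv)$ lie in $K$ for all $s$.

Suppose that $K$ contains maps $h_\varepsilon=\mathrm{id}+\varepsilon v+o(\varepsilon)$ in $C^1$ as $\varepsilon\downarrow0$, with $v$ a polynomial. Then $v\in\mathfrak k$. Indeed, iterating

$$(t,u)\mapsto\big(h_\varepsilon(t),\,u+\log h_\varepsilon'(t)\big)$$

is an Euler scheme, with local error $o(\varepsilon)$, for the Lipschitz system $\dot t=v(t)$, $\dot u=v'(t)$. Hence the $\lfloor s/\varepsilon\rfloor$th iterate of $h_\varepsilon$ tends to $\exp(sv)$ in $C^1$. Applying this to products and commutators of flows shows that $\mathfrak k$ is a Lie algebra.

Since $\varphi$ is not Möbius, its Schwarzian derivative $\varphi'''/\varphi'-\frac32(\varphi''/\varphi')^2$ is nonzero on some interval. That interval contains a point $b$ with $\varphi''(b)\ne0$. In $C^1$,

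$$\varphi_{b,b+\varepsilon}(t)=t+\varepsilon\frac{\varphi''(b)}{2\varphi'(b)}(t^2-t)+o(\varepsilon).$$

So $t^2-t\in\mathfrak k$. Its flow consists of all increasing Möbius bijections of $[0,1]$.

Choose a Möbius function $M$ such that $\psi=M\circ\varphi$ has $\psi'(b)\ne0$ and $\psi''(b)=0$. Composition with $M$ preserves the Schwarzian derivative, so $\psi'''(b)\neq0$. The map $\psi_{b,b+\varepsilon}$ is $\varphi_{b,b+\varepsilon}$ followed by an increasing Möbius bijection of $[0,1]$, and therefore lies in $K$. Moreover,

$$\psi_{b,b+\varepsilon}(t)=t+\varepsilon^2\frac{\psi'''(b)}{6\psi'(b)}(t^3-t)+o(\varepsilon^2).$$

So $t^3-t\in\mathfrak k$.

The bracket of $t^2-t$ with a monic polynomial of degree $n\ge3$ has leading term $(n-2)t^{n+1}$. Thus $\mathfrak k$ contains a polynomial of every degree at least two, and hence every polynomial vanishing at $0$ and $1$. By $C^2$ approximation, $K$ contains the flows of all smooth fields vanishing at $0$ and $1$.

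A smooth $g\in G$ is the time-one map of the time-dependent field that generates the path $(1-s)\mathrm{id}+sg$. Freezing this field on short time intervals shows that $g\in K$. Smooth maps are dense in $G$, so $K=G$.■

For the next two lemmas and the proof of Theorem 3, let $T$, $S$ and $V$ be as in Definition 1. For $p\in\mathcal C$, put

$$H(p)=\min_z\langle S(z,\cdot),p\rangle,\qquad W(p)=\operatorname{span}\{V_j(T(p),\cdot):j\le k\},\qquad L(p)=W(p)^\perp.$$

By eq. (3.3), the level set of $T$ through $p$ is $\mathcal C\cap L(p)$. The function $H$ is concave and positively homogeneous, and it is continuous by (A3).

**Lemma B1** (cf. [13], [15]): The set $\{(p,q):T(p)=T(q)\}$ is closed in $\mathcal C\times\mathcal C$. The dimension of $W(p)$ is locally constant on a dense open set $\mathcal U_0$.

**Proof**: Since minimizers are unique, $T(p)=T(q)$ if and only if $H(p+q)=H(p)+H(q)$. This gives closedness.

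Let $\Sigma$ be a complement of $L(p_0)$. We claim that $\Sigma\cap L(p)=\{0\}$ for $p$ near $p_0$. Otherwise there are $p_j\to p_0$ and $u_j\in\Sigma\cap L(p_j)$ of norm $\frac12\min p_0$. A limit point $u$ satisfies $T(p_0+u)=T(p_0)$, so $0\ne u\in\Sigma\cap L(p_0)$, a contradiction. Thus $\dim W$ is lower semicontinuous, and (A1) applies.■

Fix $p_0\in\mathcal U_0$ and a basis $u=(u_1,\dots,u_m)$ of a complement $\Sigma$ of $L(p_0)$. For $p$ near $p_0$, the space $\Sigma$ is also a complement of $L(p)$. Let $w(p)=(w_1(p),\dots,w_m(p))$ be the basis of $W(p)$ dual to $u$. Define

$$p_x=p_0+x\cdot u,\qquad x(p)=-\langle w(p),p_0\rangle,\qquad h(x)=H(p_x).$$

On a small open convex neighborhood $B$ of $0\in\mathbb R^m$, the map $x\mapsto T(p_x)$ is injective, so $h$ is strictly concave. Let $\Theta=\partial h(B)$, and let $\chi:\Theta\to B$ be the continuous inverse given by (A4).

**Lemma B2** (cf. [15]):

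a. Near $p_0$, the maps $x(p)$ and $w(p)$ are continuous, and $T(p_{x(p)})=T(p)$.

b. There is a $C^1$ map $s:\Theta\to L^1(I)$ with $\partial s/\partial\theta_\mu=w_\mu(p_{\chi(\theta)})$ for all $\mu$.

**Proof**: The projections $\pi_pv=\langle w(p),v\rangle\cdot u$ are uniformly bounded near $p_0$. Otherwise there are $p_j\to p_0$ and $v_j\to0$ with $\|\pi_{p_j}v_j\|=\frac12\min p_0$. Since $T(p_j+\pi_{p_j}v_j-v_j)=T(p_j)$, passing to a limit gives the same contradiction as in Lemma B1. We take $B$ small enough that this bound, and a positive lower bound on $p_x$, hold on $B$.

We have $p_{x(p)}=p_0+\pi_p(p-p_0)\in L(p)$. So $x(p)$ is small and $T(p_{x(p)})=T(p)$. If $q_j\to p$, every limit point $x$ of $x(q_j)$ satisfies $T(p_x)=T(p)$, and so equals $x(p)$. Thus $x(\cdot)$ is continuous.

Let $\theta\in\Theta$ and $p=p_{\chi(\theta)}$. By the Hahn-Banach theorem, $H$ has a supergradient $s(\theta)$ at $p$ with $\langle s(\theta),u\rangle=\theta$. By homogeneity, $s(\theta)\ge H$ on $\mathcal C$, with equality at $p$. The linear functional $s(\theta)-S(T(p),\cdot)$ is therefore nonnegative on $\mathcal C\cap L(p)$ and zero at $p$. Hence it vanishes on $L(p)$. It follows that $s(\theta)\in L^1(I)$, and that $s(\theta)=H$ on $\mathcal C\cap L(p)$.

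Take another $\theta'\in\Theta$, and put $p'=p_{\chi(\theta')}$ and $\delta=s(\theta')-s(\theta)$. Then $\delta$ is nonnegative on $\mathcal C\cap L(p)$, and $\langle\delta,p'\rangle\le0$. For $v\in L(p)$ with $\|v\|<\min p$, testing against $p\pm v$ gives

$$|\langle\delta,v\rangle|\le\langle\delta,p\rangle\le\langle\delta,p-p'\rangle=(\theta'-\theta)\cdot(\chi(\theta)-\chi(\theta')).$$

Apply this to multiples of $v-\pi_pv$ for arbitrary $v\in C(I)$. For a constant $c$, we obtain

$$\|s(\theta')-s(\theta)-(\theta'-\theta)\cdot w(p)\|_1\le c\,|\theta'-\theta|\,|\chi(\theta')-\chi(\theta)|.\tag{B.1}$$

So $s$ is continuous, and its difference quotients converge locally uniformly. This proves (b), including the continuity of $\theta\mapsto w(p_{\chi(\theta)})$.

If $x_j\to x$ in $B$, any sequence $\theta_j\in\partial h(x_j)$ has a subsequence converging to a point of $\partial h(x)$. Hence $w(p_x)$ is continuous in $x$, and $w(p)=w(p_{x(p)})$ is continuous in $p$.■

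**Proof of Theorem 3**: Steps 1–4 show that the identification functions shared by all transformed versions of $T$ are step functions on a moving grid. Steps 5–7 use the loss to show that the grid consists of marginal quantiles. Step 8 connects nearby densities that have the same quantiles.

*Step 1: The shared identification functions.* Put $W^g(p)=\{w\circ g:w\in W(gp)\}$ and $L^g(p)=W^g(p)^\perp$. For $q\in\mathcal C$, we have $T(gq)=T(gp)$ if and only if $q\in L^g(p)$. By Lemma B2, $W^g(p)$ is continuous in $(g,p)$ wherever $gp\in\mathcal U_0$. For $p\in\mathcal U_0$, define

$$E(p)=\bigcap\{W^g(p):g\in G,\ gp\in\mathcal U_0\}.$$

If $p$ and $gp$ both lie in $\mathcal U_0$, then $E(p)=\{w\circ g:w\in E(gp)\}$.

At a given $p_0$, a finite set $J$ of transformations, including the identity, already gives this intersection. By (A2), it still does so after a small perturbation of the other members of $J$. So $J$ can be chosen within any prescribed dense subgroup of $G$.

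For $p$ near $p_0$, the space $E(p)$ lies in $\bigcap_{g\in J}W^g(p)$, whose dimension is at most $\dim E(p_0)$. Thus $\dim E$ is upper semicontinuous, and it is locally constant on a dense open $\mathcal U_1\subseteq\mathcal U_0$. Near any $p_0\in\mathcal U_1$, the family $E$ is continuous and

$$E(p)=\bigcap_{g\in J}W^g(p),\qquad E(p)^\perp=\sum_{g\in J}L^g(p).\tag{B.2}$$

*Step 2: Each $w\in E(p_0)$ has at most $2k$ breakpoints per axis.* For $g$ near the identity, $w\circ g\in W(g^{-1}p_0)$. By Lemma B2(a), the function $w\circ g$ is therefore determined by

$$\big(x(g^{-1}p_0),\ \langle w\circ g,u\rangle\big)\in\mathbb R^{2m},\tag{B.3}$$

which depends continuously on $g$.

Suppose that $w$ has $2m+1$ breakpoints on axis $i$. Choose disjoint intervals around them, and test functions $\psi_j$ supported over these intervals with $\langle w,\partial_i\psi_j\rangle\ne0$. Let $f_j$ be a smooth function supported in the $j$th interval and equal to one on the projection of the support of $\psi_j$. For small $t\in\mathbb R^{2m+1}$, let $g_t$ add $\sum_jt_jf_j(y_i)$ to the $i$th coordinate.

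Then $\langle w\circ g_t,\psi_j\rangle$ is a smooth function of $t_j$ alone, with derivative $-\langle w,\partial_i\psi_j\rangle\neq0$ at zero. So $t\mapsto w\circ g_t$ is injective near zero. Hence (B.3) gives a continuous injection of an open subset of $\mathbb R^{2m+1}$ into $\mathbb R^{2m}$, contrary to (A5).

*Step 3: The grid.* Let $a(p)$ be the grid formed by all breakpoints of all members of $E(p)$. It has at most $2k^2$ points per axis, and $E(p)\subseteq\mathrm{St}(a(p))$.

The presence of a breakpoint in an open interval is detected by a test function. On $\mathcal U_1$ it therefore persists under small changes of $p$. By (A1), the number of grid points on each axis is locally constant on a dense open $\mathcal U_2\subseteq\mathcal U_1$. By the same persistence, $a(p)\in\mathbb R^n$ is continuous there.

Fix $p_0\in\mathcal U_2$. For $\gamma$ near $a(p_0)$, use bump functions to choose $g_\gamma\in G$ that maps the grid $a(p_0)$ to $\gamma$, depends continuously on $\gamma$, and is the identity at $\gamma=a(p_0)$. By Step 1,

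$$a(g_\gamma p_0)=\gamma.\tag{B.4}$$

*Step 4: Perturbations that fix the grid.* Let $O$ be a small open ball around $p_0$. A *move* replaces $q\in O$ by a point of $O\cap L^g(q)$, for some $g\in J$.

Moves preserve $a$. Indeed, $W^g$ is constant along the segment joining the two points, and it contains $E$. The step functions in this finite-dimensional space have finitely many breakpoints in total. So the continuous map $a$ takes finitely many values on the segment and is constant there.

Lemma B2 supplies projections $\Pi^g(q)$ onto $L^g(q)$ that are continuous in $q$. Let $p\in O$ and $v_j\in L^{g(j)}(p)$, with $g(j)\in J$ and $j=1,\dots,e$. Starting at $p$, apply in turn the moves $q\mapsto q+t_j\Pi^{g(j)}(q)v_j$. The end point $\Lambda(t)$ is continuous for small $t\in\mathbb R^e$, and

$$\Lambda(t)=p+\sum_jt_jv_j+o(|t|).\tag{B.5}$$

We claim that

$$v\in E(q)^\perp\ \ \forall\,q\in O,\quad p,\,p+v\in O\quad\Longrightarrow\quad a(p+v)=a(p).\tag{B.6}$$

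The argument is the tangency criterion of [16] for a constant vector field. Put $Z=\{q\in O:a(q)=a(p)\}$. By (B.2) and (B.5), $\operatorname{dist}(q+tv,Z)=o(t)$ at every $q\in Z$.

Let $\varepsilon>0$ be smaller than the distance from the segment $[p,p+v]$ to the complement of $O$. Order $[0,1]\times Z$ by

$$(t,q)\preceq(t',q')\iff\|q'-q-(t'-t)v\|\le\varepsilon(t'-t).$$

On a chain above $(0,p)$, the point $q$ is a Lipschitz function of $t$. Its limit as $t$ increases to its supremum lies in $Z$ and gives an upper bound. Zorn's lemma provides a maximal element above $(0,p)$, and the tangency estimate forces it to have $t=1$. Hence $\operatorname{dist}(p+v,Z)\le\varepsilon$. Letting $\varepsilon\to0$ proves (B.6).

*Step 5: Adapted coordinates.* Put $A(p)=W(p)\cap\mathrm{St}(a(p))$, so that $E(p)\subseteq A(p)$. By (A1) and (A2), $A$ is a continuous family on a dense open $\mathcal U\subseteq\mathcal U_2$. This is the set in the theorem.

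Fix $p_0\in\mathcal U$. Extend a basis $w_1,\dots,w_r$ of $A(p_0)$ to a basis $w_1,\dots,w_m$ of $W(p_0)$. The last $m-r$ functions are linearly independent modulo $\mathrm{St}(a(p_0))$.

Continuous functions that vanish near the grid hyperplanes separate the points of $L^1(I)$. We can thus choose such functions $u_1,\dots,u_m$, dual to this basis, so that $u_{r+1},\dots,u_m$ annihilate $\mathrm{St}(a(p_0))$. Since they vanish near the hyperplanes, they also annihilate $\mathrm{St}(a(p))$ for $p$ near $p_0$.

Use this $u$ in Lemma B2. Comparing dimensions gives

$$A(p)=\operatorname{span}\{w_1(p),\dots,w_r(p)\}.\tag{B.7}$$

Write $x=(\xi,\zeta)\in\mathbb R^r\times\mathbb R^{m-r}$, and take $B$ to be a product of balls. By (B.6), $a(p_x)$ does not depend on $\zeta$. Passing from $p$ to $p_{x(p)}$ is a move. So $a(p)=\hat a(\xi(p))$ near $p_0$, for some function $\hat a$.

By (B.4), the continuous map $\sigma(\gamma)=\xi(g_\gamma p_0)$ satisfies

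$$\hat a(\sigma(\gamma))=\gamma.\tag{B.8}$$

Thus $\sigma$ is injective, and $r\ge n$ by (A5).

*Step 6: The members of $A(p_0)$ are sums of functions of one coordinate.* Assume first that $H$ is Gâteaux differentiable at $p_0$. Write $\nabla h(0)=(\eta^0,\omega^0)\in\mathbb R^r\times\mathbb R^{m-r}$. For $\eta$ near $\eta^0$, put $\alpha(\eta)=a(p_{\chi(\eta,\omega^0)})$.

Take grid points $a_\nu,a_{\nu'}$ on different axes $i,i'$, and fix a cell in the remaining axes. For a step function $w$, let

$$\Delta(w)=w_{++}-w_{+-}-w_{-+}+w_{--}$$

be its mixed difference over the four cells that meet at $(a_\nu,a_{\nu'})$. We show that $\Delta$ vanishes on $A(p_0)$.

Let $f,\tilde f$ be smooth functions supported near $a_\nu(p_0)$ and $a_{\nu'}(p_0)$. Let $\psi$ be a continuous function of the remaining coordinates, with integral one and support inside the fixed cell ($\psi=1$ if $d=2$). Put $v=f'(y_i)\tilde f'(y_{i'})\psi$. For grids $a$ near $a(p_0)$,

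$$\langle w,v\rangle=f(a_\nu)\tilde f(a_{\nu'})\Delta(w)\qquad\forall\,w\in\mathrm{St}(a).$$

Choose $(f,\tilde f)$ equal, near the two grid points, to $(1,1)$, $(y_i,1)$ and $(1,y_{i'})$ in turn. Denote the resulting $C^1$ functions $\eta\mapsto\langle s(\eta,\omega^0),v\rangle$ by $\kappa$, $\kappa_1$ and $\kappa_2$. Lemma B2(b) and (B.7) give

$$\nabla\kappa(\eta^0)=(\Delta(w_\mu))_{\mu\le r},\qquad\nabla\kappa_1=\alpha_\nu\nabla\kappa,\qquad\nabla\kappa_2=\alpha_{\nu'}\nabla\kappa.\tag{B.9}$$

Suppose that $\nabla\kappa(\eta^0)\ne0$. Use $\kappa$ as the first coordinate of a $C^1$ chart at $\eta^0$. By (B.9), $\kappa_1$ and $\kappa_2$ locally depend on $\kappa$ alone. So do their derivatives with respect to $\kappa$, which are $\alpha_\nu$ and $\alpha_{\nu'}$. One real number then determines two grid points. We show that this contradicts (B.8).

Define the concave function

$$h_0(\xi)=\max_\zeta\{h(\xi,\zeta)-\omega^0\cdot\zeta\}.$$

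At $\xi=0$ the unique maximizer is $\zeta=0$. By concavity and continuity, a maximizer $\zeta(\xi)$ exists for all small $\xi$. We have $\eta\in\partial h_0(\xi)$ if and only if $(\eta,\omega^0)\in\partial h(\xi,\zeta(\xi))$. Hence $\partial h_0(0)=\{\eta^0\}$, and $\alpha(\eta)=\hat a(\xi)$ for $\eta\in\partial h_0(\xi)$.

Let $\gamma$ range over a small open disc around $a(p_0)$, in which only $\gamma_\nu$ and $\gamma_{\nu'}$ vary. By (A4), the sets $\partial h_0(\sigma(\gamma))$ lie in the chart. Their images

$$\Gamma(\gamma)=\kappa\big(\partial h_0(\sigma(\gamma))\big)$$

are nonempty compact intervals that depend upper semicontinuously on $\gamma$. They are pairwise disjoint, by (B.8) and because $\kappa$ determines $(\alpha_\nu,\alpha_{\nu'})$.

Take three of these intervals, and let $\Gamma(\gamma^*)$ be the middle one. The disc with $\gamma^*$ removed splits into two nonempty open sets, according to whether $\Gamma(\gamma)$ lies below or above $\Gamma(\gamma^*)$. A punctured disc is connected, so this is impossible.

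Thus all mixed differences vanish on $A(p_0)$; for $d=1$ there are none to consider. Every member of $A(p_0)$ is therefore a linear combination of $1$ and the indicators $\mathbb 1(y_{i(\nu)}\le a_\nu(p_0))$. It also annihilates $p_0$.

Let $\tau_\nu(p)$ be the probability of $\{y_{i(\nu)}\le a_\nu(p)\}$ under the normalized $p$. Since $r\ge n$, we obtain $r=n$ and, at $p=p_0$,

$$A(p)=\operatorname{span}\{\mathbb 1(y_{i(\nu)}\le a_\nu(p))-\tau_\nu(p):\nu=1,\dots,n\}.\tag{B.10}$$

Points of Gâteaux differentiability are dense by (A3), and both sides of (B.10) are continuous families. So (B.10) holds throughout $\mathcal U$. In particular, $n\le k$.

*Step 7: The levels are locally constant.* Return to an arbitrary $p_0\in\mathcal U$ and the coordinates of Step 5. The point $p_{x(p)}$ has the same grid as $p$ and annihilates $A(p)$. So $\tau(p_{x(p)})=\tau(p)$, by (B.10).

Changing $\zeta$ alters neither the grid of $p_x$ nor the masses of its cells. Hence $\tau(p)$ is a function of $\xi(p)$. By (B.4), $\tau(g_\gamma p_0)=\tau(p_0)$. By (A5) and $r=n$, the values $\sigma(\gamma)$ cover a neighborhood of $0$. So $\tau$ is constant near $p_0$.

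Near $p_0$, therefore, $a$ equals a fixed quantile vector $Q$. Part (a) follows from (B.10) and $A(p)\subseteq W(p)$.

Moves preserve $a=Q$, so $L^g(p)\subseteq A(p)^\perp$ for $g\in J$. With (B.2), this gives $E(p)=A(p)$ near $p_0$.

*Step 8: Connecting densities with equal quantiles.* Let $R$ be back-transformable and a function of $T$. Choose $J\subseteq G(R)$, and let $O$ be small enough for all the preceding steps. Moves preserve $R$, because $T(gq)=T(gq')$ implies $R(gq)=R(gq')$, and hence $R(q)=R(q')$.

Fix $p\in O$ and put $N=E(p)^\perp$. By (B.10), $O\cap N$ is the set of points of $O$ with the same value of $Q$ as $p$. It is convex. Since $p$ is arbitrary, it suffices to show that $R(q)=R(p)$ for all $q\in N$ near $p$.

By (B.2), there are vectors $v_1,\dots,v_e$, each in some $L^g(p)$ with $g\in J$, that form a basis of a complement of $L(p)$ in $N$. Here $e=m-n$. The corresponding map $\Lambda$ of (B.5) takes values in $N$, because moves preserve $Q$.

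Choose continuous sections $\tilde w_1(q),\dots,\tilde w_e(q)$ of $W(q)$ with $\langle\tilde w_j(p),v_{j'}\rangle=\delta_{jj'}$. For $q\in N$ near $p$, these sections and $E(q)=E(p)$ together span $W(q)$.

By (B.5), $\langle\tilde w(p),\Lambda(t)\rangle=t+o(|t|)$. Fix a small $\varepsilon>0$ for which this error is at most $\varepsilon/2$ on the ball $|t|\le\varepsilon$. For $q$ near $p$, the continuous map

$$t\mapsto t-\langle\tilde w(q),\Lambda(t)\rangle$$

sends this ball into itself. By Brouwer's theorem it has a fixed point $t$. Then $\Lambda(t)$ annihilates both $\tilde w(q)$ and $E(p)$, so $T(\Lambda(t))=T(q)$. Therefore $R(q)=R(\Lambda(t))=R(p)$, which proves part (b).■

**Proof of Theorem 2**: Part (c) implies (b) by Running example 1.1, and (b) implies (a). By Lemma B1, the group $G(T)$ is closed. So (a) implies (b), by Theorem 1.

Assume (b), and apply Theorem 3 at some $F_0\in\mathcal U$, with $T$ itself as the back-transformable functional. By Theorem 3(a), $T(F)=T(F_0)$ implies $Q(F)=Q(F_0)$.

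Conversely, suppose that $Q(F)=Q(F_0)$. For small $\varepsilon>0$, Theorem 3(b) gives $T((1-\varepsilon)F_0+\varepsilon F)=T(F_0)$. Linearity of the expectation in eq. (3.3) then gives $T(F)=T(F_0)$.

So $T$ and $Q$ share one level set. The group $G$ permutes the level sets of each, and it acts transitively on those of $Q$. Hence all their level sets coincide, which is (c).■

**Proof of Theorem 4**: We begin with part (b). Take $p_0\in\mathcal U$ and its quantile vector $Q$. For $p$ near $p_0$ and $\gamma=Q(p)$, the densities $p$ and $g_\gamma p_0$ are both near $p_0$ and have the same value of $Q$. Thus $R(p)=R(g_\gamma p_0)=R(p_0)$.

For part (a), let $R$ be a function of a $k$-dimensional elicitable and identifiable $T$. Continuity makes $G(R)$ closed, so $G(R)=G$.

If $v\in C(I)$ has zero margins, Theorem 3 shows that the derivative of $R$ in direction $v$ vanishes on $\mathcal U$. By continuity it vanishes on $\mathcal F$. So $R$ depends only on the margins.

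Fix $p_0\in\mathcal U$ and its $Q$. For $p\in\mathcal F$, let $g^p\in G$ be the unique transformation for which $g^pp_0$ has the margins of $p$. It depends continuously on $p$. If $q$ is near $p$ and $Q(q)=Q(p)$, then $(g^p)^{-1}g^qp_0$ is near $p_0$ and has the same value of $Q$ as $p_0$. It therefore has the same value of $R$. Applying $g^p$ gives $R(q)=R(p)$. The level sets of $Q$ are convex, so $R=\rho\circ Q$ on $\mathcal F$, for some $\rho$.

Delete entries of $Q$ for as long as such a representation remains valid. Suppose that afterwards $\rho(\gamma)=\rho(\gamma')$ with $\gamma\ne\gamma'$. Some $\gamma_\nu$ differs from all entries of $\gamma'$ on its axis. A member of $G$ can move $\gamma_\nu$ to any nearby position while fixing $\gamma'$ and the other entries of $\gamma$.

Since $R$ absorbs this transformation, $\rho$ is locally constant in its $\nu$th argument at $\gamma$. By transitivity, the same holds at every point. That argument ranges over an interval, so it can be deleted, a contradiction.

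Hence $R$ is equivalent to a quantile vector with at most $k$ entries. The number of entries is the codimension of the level sets of $R$, so it does not depend on $T$. Running example 1.1 gives the converse and the matching upper bound.■

**Proof of Remark 1**: Put $\Psi=(\mathbb 1(y_{i(\nu)}\le\gamma_\nu)-\tau_\nu)_{\nu\le n}$ and $\delta=S(T(F),\cdot)-S(\rho(\gamma),\cdot)$. Consistency on $\mathcal F$ shows that the convex cone

$$\{(\langle\Psi,p\rangle,\langle\delta,p\rangle):p\in\mathcal C\}$$

is disjoint from $\{0\}\times(-\infty,0)$. Its first component covers $\mathbb R^n$. Separation therefore gives $\lambda\in\mathbb R^n$ with $\langle\delta-\lambda\cdot\Psi,p\rangle\ge0$ for all $p\in\mathcal C$.

So $\delta\ge\lambda\cdot\Psi$ almost everywhere. Since $F$ is absolutely continuous and $\mathbb E_F[\Psi]=0$, we get $\mathbb E_F[\delta]\ge0$. Uniqueness of the minimizer gives $T(F)=\rho(\gamma)$.■
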